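# An elementary convergence proof for the Bregman method in total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Zhao, and Zhao proved that the Bregman iteration converges for the discrete anisotropic and isotropic models of Rudin, Osher, and Fatemi. We give one short proof for both models. It compares each iterate with the solution, sums the resulting inequalities, and applies the triangle inequality. No subgradients, Lagrange multipliers, duality, or shrinkage formulas are needed. A similar summation proves their general criterion, for a finite convex function with a unique minimizer under linear equality constraints, without its three extra conditions on the iterates.

*Keywords:* Bregman method; Total variation; Image denoising; Augmented Lagrangian method

## 1. Introduction

The total variation (TV) model of Rudin, Osher, and Fatemi [11] is often solved by the Bregman method, in the split form proposed by Goldstein and Osher [5]. Jia, Zhao, and Zhao [7] proved that the iterates converge to the solution of the model. The purpose of this paper is to give a simpler proof of their theorem.

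We treat an $N\times N$ image as a vector $u\in\mathbb{R}^{N^2}$ and write $\|\cdot\|$ for the Euclidean norm. Let $Du:=(\nabla_xu,\nabla_yu)$, where

$$\nabla_xu(i,j):=u(i,j)-u(i-1,j),\qquad \nabla_yu(i,j):=u(i,j)-u(i,j-1),$$

with the convention $\nabla_xu(1,j)=\nabla_yu(i,1)=0$. For $v=(v_x,v_y)\in\mathbb{R}^{2N^2}$, let

$$\varphi(v):=\|v_x\|_1+\|v_y\|_1\quad\text{or}\quad \varphi(v):=\Big\|\sqrt{v_x^2+v_y^2}\,\Big\|_1 .$$

These choices give the anisotropic and the isotropic model. In both cases $\varphi$ is a norm, and $\varphi(v)\leqslant C\|v\|$ with $C=\sqrt2N$ and $C=N$, respectively. Given a noisy image $f$ and $\mu>0$, the denoised image $\tilde u$ is the minimizer of

$$P(u):=\varphi(Du)+\frac{\mu}{2}\|u-f\|^2. \tag{1.1}$$

Fix $\lambda>0$ and set $b^0:=0$. For $k=1,2,\ldots,$ the *Bregman iteration* for (1.1) is

$$(v^k,u^k):=\arg\min_{v,u}\Big[\varphi(v)+\frac{\mu}{2}\|u-f\|^2+\frac{\lambda}{2}\|b^{k-1}+Du-v\|^2\Big], \tag{1.2}$$

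$$b^k:=b^{k-1}+Du^k-v^k. \tag{1.3}$$

The functions minimized in (1.1) and (1.2) are continuous, coercive, and strictly convex, so the minimizers exist and are unique. The main result of [7], stated there as Theorems 4 and 5, is that $u^k\to\tilde u$.

The proof in [7] rests on a general criterion [7, Theorem 2], which imposes three conditions on the iterates. These conditions are verified by means of the Bregman distance estimates of Osher et al. [9] and a shrinkage formula for each model. In Section 2 we prove the criterion with all three conditions removed. In Section 3 we prove the main result directly. *That proof is complete in itself and does not use Section 2.* In Section 4 we observe that it also covers inexact minimization with summable errors and the alternating scheme of [5].

Several other proofs are known, since the Bregman iteration is the augmented Lagrangian method (see Yin et al. [15]), to which the theory of Rockafellar [10] applies. The shortest one that we know is the saddle point argument presented by Glowinski and Le Tallec [4] and adapted to TV models by Wu and Tai [13]; see also Cai, Osher, and Shen [2]. It has three stages:

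1. Obtain a multiplier $p\in\partial\varphi(D\tilde u)$ with $D^Tp=\mu(f-\tilde u)$, from the chain rule for subdifferentials or a duality theorem.
2. Derive the corresponding optimality conditions for (1.2).
3. Subtract the two systems, and use the monotonicity of $\partial\varphi$ to show that $\|\lambda b^k-p\|^2$ decreases by at least a multiple of $\|u^k-\tilde u\|^2$.

Our proof needs neither the existence theorem of the first stage nor the optimality conditions of the second. All that it takes from (1.2) is that $(v^k,u^k)$ is no worse than the single competitor $(D\tilde u,\tilde u)$. Andrews, Carpentier, and Taylor [1] and Lu, Su, and Tan [8] also dispense with a multiplier, in more general settings, but they work with conjugate functions and the proximal point algorithm for the dual problem.

The closest precedent for our argument is the analysis of *averaged* iterates by He and Yuan [6] and especially by Xu [14, Section 3.1]. Xu compares each iterate with a feasible point, sums, applies Jensen's inequality, and concludes with the help of a multiplier. It is also familiar that a Lipschitz bound can replace the multiplier when one estimates the objective at an averaged iterate; compare [3]. We borrow these ideas and add one step: we subtract $(\mu/2)\|u-\tilde u\|^2$ from the objective before averaging. What remains is a norm plus an affine function, and the triangle inequality then bounds the sum of the squared errors of the iterates themselves. Our contribution is this proof; the convergence statements are known.

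## 2. The Bregman iteration under linear constraints

In this section we treat the general problem

$$\min_u E(u)\quad\text{subject to}\quad Au=b, \tag{2.1}$$

where $E:\mathbb{R}^n\to\mathbb{R}$ is convex and continuous, and $A$ is an $m\times n$ matrix. Let $\lambda>0$ and $b^0\in\mathbb{R}^m$. For $k=1,2,\ldots,$ let

$$u^k\in\arg\min_u\Big[E(u)+\frac{\lambda}{2}\|b^{k-1}-Au\|^2\Big],\qquad b^k:=b^{k-1}+b-Au^k. \tag{2.2}$$

Theorem 2 of [7] assumes that $u^{k+1}-u^k\to0$, that $(u^k)$ is bounded, and that $(b^k)$ is bounded. Here all three properties follow from the conclusion.

**Theorem 1.** *If* (2.1) *has a unique solution $\tilde u$, then for any sequences satisfying* (2.2)*, $(b^k)$ is bounded and $\lim_{k\to\infty}u^k=\tilde u$.*

**Proof.** We begin with the classical exact penalty inequality: for some constant $L\geqslant0$,

$$E(u)-E(\tilde u)\geqslant-L\|Au-b\|\qquad\forall u\in\mathbb{R}^n. \tag{2.3}$$

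Choose a matrix $M$ such that $AMy=y$ on the range of $A$, and let $L:=\max_{\|y\|\leqslant1}E(\tilde u+My)-E(\tilde u)$. If $\rho:=\|Au-b\|$ is zero, then (2.3) is clear. Otherwise, put $z:=\tilde u+M(b-Au)/\rho$. The point $(u+\rho z)/(1+\rho)$ satisfies the constraint, so

$$(1+\rho)E(\tilde u)\leqslant E(u)+\rho E(z)\leqslant E(u)+\rho\big[E(\tilde u)+L\big].$$

This proves (2.3).

Let $c^k:=b^k-b$. Then $b^{k-1}-Au^k=c^k$ and $b^{k-1}-A\tilde u=c^{k-1}$. Comparing $u^k$ with the midpoint $(u^k+\tilde u)/2$ in (2.2), we get

$$E(u^k)+\frac{\lambda}{2}\|c^k\|^2\leqslant\frac{E(u^k)+E(\tilde u)}{2}+\frac{\lambda}{8}\|c^k+c^{k-1}\|^2 .$$

By the parallelogram law, this is the same as

$$E(u^k)-E(\tilde u)+\frac{\lambda}{4}\|c^k-c^{k-1}\|^2\leqslant\frac{\lambda}{2}\big(\|c^{k-1}\|^2-\|c^k\|^2\big)=:\delta_k. \tag{2.4}$$

Since $c^k-c^{k-1}=b-Au^k$, the mean $\bar u$ of $u^1,\ldots,u^K$ satisfies $K(b-A\bar u)=c^K-c^0$. By convexity and (2.3),

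$$\sum_{k=1}^K\big[E(u^k)-E(\tilde u)\big]\geqslant K\big[E(\bar u)-E(\tilde u)\big]\geqslant-L\|c^K-c^0\|.$$

Summing (2.4) therefore gives

$$\frac{\lambda}{4}\sum_{k=1}^K\|c^k-c^{k-1}\|^2+\frac{\lambda}{2}\|c^K\|^2\leqslant\frac{\lambda}{2}\|c^0\|^2+L\|c^K-c^0\|.$$

The right side grows only linearly in $\|c^K\|$. Hence $(c^k)$ and $(b^k)$ are bounded, and so are the sums on the left. It follows that $b-Au^k=c^k-c^{k-1}\to0$ and $\delta_k=(\lambda/2)\langle c^{k-1}-c^k,c^{k-1}+c^k\rangle\to0$.

Suppose that $\|u^k-\tilde u\|\geqslant\varepsilon>0$ for infinitely many $k$. For these $k$, let $w^k$ be the point of the segment from $\tilde u$ to $u^k$ at distance $\varepsilon$ from $\tilde u$. By convexity and (2.4),

$$E(w^k)\leqslant E(\tilde u)+|\delta_k|\quad\text{and}\quad\|Aw^k-b\|\leqslant\|Au^k-b\|.$$

The bounded sequence $(w^k)$ has a cluster point, which solves (2.1) and lies at distance $\varepsilon$ from $\tilde u$. This contradicts uniqueness. □

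## 3. Convergence for the TV models

In this section we prove the main result. We allow $D:\mathbb{R}^n\to\mathbb{R}^m$ to be any linear map and $\varphi$ to be any norm on $\mathbb{R}^m$, with $\varphi\leqslant C\|\cdot\|$. Thus the following theorem contains both Theorem 4 and Theorem 5 of [7].

**Theorem 2.** *Let $\lambda,\mu>0$, let $\tilde u$ minimize* (1.1)*, and let $(v^k,u^k,b^k)$ be given by* (1.2) *and* (1.3) *with $b^0=0$. Then*

$$\sum_{k=1}^\infty\|u^k-\tilde u\|^2\leqslant\frac{C^2}{\lambda\mu}.$$

*In particular, $\lim_{k\to\infty}u^k=\tilde u$.*

**Proof.** The function $\ell(u):=\frac{\mu}{2}\|u-f\|^2-\frac{\mu}{2}\|u-\tilde u\|^2-P(\tilde u)$ is affine. The usual quadratic growth of $P$ at its minimizer reads

$$G(u):=\varphi(Du)+\ell(u)=P(u)-P(\tilde u)-\frac{\mu}{2}\|u-\tilde u\|^2\geqslant0. \tag{3.1}$$

Indeed, $G$ is convex and $G(\tilde u)=0$, so $tG(u)\geqslant G(\tilde u+t(u-\tilde u))\geqslant-\frac{\mu}{2}t^2\|u-\tilde u\|^2$ for $0<t\leqslant1$. Divide by $t$ and let $t\to0$.

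Comparing $(v^k,u^k)$ with $(D\tilde u,\tilde u)$ in (1.2), we get

$$\varphi(v^k)+\frac{\mu}{2}\|u^k-f\|^2+\frac{\lambda}{2}\|b^k\|^2\leqslant P(\tilde u)+\frac{\lambda}{2}\|b^{k-1}\|^2. \tag{3.2}$$

Summation over $k=1,\ldots,K$ gives

$$\frac{\mu}{2}\sum_{k=1}^K\|u^k-\tilde u\|^2+\sum_{k=1}^K\big[\varphi(v^k)+\ell(u^k)\big]\leqslant-\frac{\lambda}{2}\|b^K\|^2. \tag{3.3}$$

By (1.3), the mean $\bar u$ of $u^1,\ldots,u^K$ satisfies $KD\bar u=b^K+v^1+\cdots+v^K$. Hence, by (3.1) and the triangle inequality,

$$0\leqslant\varphi(KD\bar u)+K\ell(\bar u)\leqslant\varphi(b^K)+\sum_{k=1}^K\big[\varphi(v^k)+\ell(u^k)\big]. \tag{3.4}$$

Adding (3.3) and (3.4), we obtain, for every $K$,

$$\frac{\mu}{2}\sum_{k=1}^K\|u^k-\tilde u\|^2\leqslant C\|b^K\|-\frac{\lambda}{2}\|b^K\|^2\leqslant\frac{C^2}{2\lambda}.\qquad\square$$

## 4. Inexact and alternating algorithms

In this section we record two by-products of the preceding proof. We keep the setting of Section 3, the update (1.3), and the choice $b^0=0$.

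The minimization (1.2) was used only through (3.2). Suppose that (3.2) holds with a real number $\varepsilon_k$ added to its right side, and that $\varepsilon_1+\cdots+\varepsilon_K\leqslant S$ for every $K$. Then (3.3) holds with $S$ added to its right side, while (3.4) is unchanged. Hence

$$\sum_{k=1}^\infty\|u^k-\tilde u\|^2\leqslant\frac{C^2}{\lambda\mu}+\frac{2S}{\mu}. \tag{4.1}$$

In particular, $u^k\to\tilde u$ whenever the problems (1.2) are solved with summable errors in the objective value. The same error condition appears in Xu's estimates for averaged iterates [14].

In practice, following [5], one replaces (1.2) by a minimization in each variable separately. Starting from a vector $v^0$, let

$$\begin{aligned}
u^k&:=\arg\min_u\Big[\frac{\mu}{2}\|u-f\|^2+\frac{\lambda}{2}\|b^{k-1}+Du-v^{k-1}\|^2\Big],\\
v^k&:=\arg\min_v\Big[\varphi(v)+\frac{\lambda}{2}\|b^{k-1}+Du^k-v\|^2\Big].
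\end{aligned} \tag{4.2}$$

This is the scheme used for the computations in [7, Section 6]. Its convergence was proved in [2,12,13]. It also follows from (4.1) and a standard one-step estimate for the alternating direction method (compare [6]), which we derive below.

**Theorem 3.** *Let $(v^k,u^k,b^k)$ be given by* (4.2) *and* (1.3) *with $b^0=0$. Then* (4.1) *holds with $S=(\lambda/2)\|v^0-D\tilde u\|^2$. In particular, $\lim_{k\to\infty}u^k=\tilde u$.*

**Proof.** The argument for (3.1) shows the following. If $z^*$ minimizes a function $F$, $B$ is linear, and $F(z)-(\lambda/2)\|B(z-z^*)\|^2$ is convex in $z$, then

$$F(z^*)+\frac{\lambda}{2}\|B(z-z^*)\|^2\leqslant F(z)\qquad\forall z.$$

Apply this to the first problem in (4.2) with $B=D$ and $z=\tilde u$, and to the second with $B=I$ and $z=D\tilde u$. Writing $a:=b^{k-1}$, $x:=Du^k-D\tilde u$, and $y^j:=v^j-D\tilde u$, we obtain

$$\frac{\mu}{2}\|u^k-f\|^2+\frac{\lambda}{2}\big(\|a+x-y^{k-1}\|^2+\|x\|^2\big)\leqslant\frac{\mu}{2}\|\tilde u-f\|^2+\frac{\lambda}{2}\|a-y^{k-1}\|^2$$

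and

$$\varphi(v^k)+\frac{\lambda}{2}\big(\|b^k\|^2+\|y^k\|^2\big)\leqslant\varphi(D\tilde u)+\frac{\lambda}{2}\|a+x\|^2 .$$

Add these inequalities and use, with $y=y^{k-1}$,

$$\|a-y\|^2+\|a+x\|^2-\|a+x-y\|^2-\|x\|^2=\|a\|^2+\|y\|^2-\|x-y\|^2\leqslant\|a\|^2+\|y\|^2 .$$

The result is (3.2) with $\varepsilon_k=(\lambda/2)(\|y^{k-1}\|^2-\|y^k\|^2)$ added to its right side. The partial sums of these numbers are at most $(\lambda/2)\|y^0\|^2=S$. □
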